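# The Overlap Required by Multisplitting Asynchronous Iteration

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how far from its own unknowns a processor must reach if a linear multisplitting iteration is to converge under every admissible asynchronous schedule, with no sign or dominance condition on the matrix. For symmetric positive definite matrices with a planar graph and condition number at most $\kappa$, the worst-case distance has order $\sqrt\kappa\log\kappa$ as $\kappa\to\infty$, independently of the size of the matrix and the degrees in its graph. Overlapping block Jacobi iteration on suitable subdomains attains this order. For nonsingular matrices with a planar graph the order is $\kappa\log\kappa$. Both upper bounds extend to graphs excluding a fixed minor and to shape-regular meshes of any grading. In the positive definite case we give matching worst-case bounds in terms of weak coloring numbers. Some condition on the graph is necessary: there are positive definite matrices with boundedly many entries per row, and condition number arbitrarily near $1$, for which some processor must use a fixed fraction of all the equations.

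## 1. MULTISPLITTING ASYNCHRONOUS ITERATION AND ITS RADIUS

Let $A$ be a real nonsingular matrix of order $N$, and let $x^*=A^{-1}b$. Let $E_1,\dots,E_L$ be nonzero, nonnegative diagonal matrices whose sum is nonsingular and at most $I$. Extending a model of Bru, Elsner, and Neumann [2], Su [19] studied the iteration

$$
x^{k+1}=x^k+\sum_{l\in S_k}E_l\bigl(T_{k,l}(z^{k,l})-x^k\bigr),\qquad (z^{k,l})_j=(x^{k-d_{k,l,j}})_j . \tag{1.1}
$$

Here $S_k$ is the nonempty set of processors that deliver a result at step $k$, and $0\le d_{k,l,j}\le k$. The schedule is *admissible* if each $l$ lies in infinitely many $S_k$ and $k-d_{k,l,j}\to\infty$.

For the linear system we take

$$
T_{k,l}(z)=z+C_{k,l}(b-Az), \tag{1.2}
$$

with the matrices $C_{k,l}$ chosen in advance. Every operator that is linear in $(z,b)$ and fixes the solution for each $b$ has this form. The choice $C_{k,l}=M_l^{-1}$ gives the multisplittings of O'Leary and White [16]; we use the word *multisplitting* for any family $(C_{k,l},E_l)$. We call it *convergent* if $x^k\to x^*$ for every $x^0$ and every admissible schedule.

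Put $J_l=\{i:(E_l)_{ii}>0\}$, and let $I_l$ be the coordinate projection onto $J_l$. Only the rows of $C_{k,l}$ indexed by $J_l$ affect (1.1). The *graph of $A$* joins $i\ne j$ if $a_{ij}\ne0$ or $a_{ji}\neq0$. A multisplitting has *radius at most $R$* if, for all $k$ and $l$,

$$
(C_{k,l})_{ij}=0\qquad\text{whenever } i\in J_l \text{ and } \operatorname{dist}(i,j)>R .
$$

If each processor owns one unknown and solves the equations within distance $R$ of it, then $R$ is the usual overlap. We write $\operatorname{rad}(A)$ for the least radius of a convergent multisplitting.

By the theorem of Chazan and Miranker [3], the point Jacobi method is convergent exactly for $H$-matrices. The linear results of [2, 19] assume $A^{-1}\ge0$, and the theory of asynchronous Schwarz methods in [8] rests on similar hypotheses. In those results overlap is permitted, but it is not what produces convergence. Su points out that only the computed components need to be controlled. This raises the question of how much overlap will replace the hypotheses on signs altogether.

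The closest earlier work is that of Shin, Zavala, and Anitescu [18]. For positive definite $A$ they bound the maximum norm of the overlapping block Jacobi operator by a product of two factors. One decays exponentially with the overlap, and the other sums all the couplings across the boundary of a subdomain. Together with the decay estimate of Demko, Moss, and Smith [4], this gives $\operatorname{rad}(A)=O(\sqrt\kappa\log\kappa)$ on graphs whose balls grow polynomially. For large $\kappa$ it gives no bound independent of $N$ when balls grow exponentially, as they can in planar graphs and graded meshes. We know of no earlier lower bound of this order that applies to all multisplittings.

Section 2 shows that the growth of balls can be replaced by the growth of the weak coloring numbers, which is polynomial in all these cases. Section 3 gives lower bounds for all multisplittings (1.2), stationary or not. Section 4 combines the two. It determines the worst-case radius for planar graphs, and it shows that a class of graphs closed under topological minors admits a radius bounded in terms of $\kappa$ exactly when it excludes a minor.

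## 2. CONVERGENCE WITH A RADIUS INDEPENDENT OF THE DIMENSION

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\operatorname{cond}(A)=\|A\|\,\|A^{-1}\|$. Absolute values and inequalities are entrywise. For a set $U$ of indices, $A_U$ is the principal submatrix on $U$. A matrix indexed by $U$ is bordered with zeros when it has to be of order $N$. We abbreviate "symmetric positive definite" to SPD.

Fix a linear order on the vertices of a graph $G$. Let $X_m^r$ be the set of vertices that can be reached from $m$ by a path of length at most $r$ containing no vertex smaller than $m$. The *weak coloring number* of Kierstead and Yang [14] is

$$
w_r(G)=\min_{\text{orders}}\ \max_i\ \#\{m: i\in X_m^r\}.
$$

It is nondecreasing in $r$, does not increase on passing to a subgraph, and is at most the size of the largest ball of radius $r$. It can be much smaller than that size. By [11],

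$$
w_r\le\binom{r+2}{2}(2r+1)\ \text{ for planar graphs},\qquad w_r\le c_t\,r^{t-1}\ \text{ for graphs with no $K_t$ minor}. \tag{2.1}
$$

Call $g:[0,\infty)\to\mathbb R$ a *gauge* if it is concave, nondecreasing, and satisfies $g(r)\ge2\log(4r+2)$. Let $\mathcal G_g$ be the class of graphs with $w_r\le e^{g(r)}$ for all $r\ge1$, and put

$$
\psi(s)=\sup\{r\ge 0: r\le s\,g(r)\}\qquad(s>0).
$$

Since $g(r)/r$ decreases,

$$
g(r)\le r/s\ \text{ for } r\ge\psi(s),\qquad g(r)\ge r/s\ \text{ for } r\le\psi(s). \tag{2.2}
$$

When $\psi(s)$ is finite, $\psi(s)=s\,g(\psi(s))\ge s$; in particular $\psi(s)/s$ is nondecreasing. The function $\psi$ is finite everywhere exactly when $g(r)=o(r)$. A polynomial bound on $w_r$ allows $g(r)=a\log(4r+2)$, and then $\psi(s)=O(s\log s)$ as $s\to\infty$.

**THEOREM 1.** *Let $\kappa\ge2$, let $\operatorname{cond}(A)\le\kappa$, and let the graph of $A$ belong to $\mathcal G_g$.*

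(a) *If $A$ is SPD, then $\operatorname{rad}(A)\le\psi(\sqrt\kappa)$.*

(b) *Let $A$ be SPD. Suppose that $\Omega_l$ contains all indices within distance $\delta$ of $J_l$, and that each index lies in at most $\nu$ of the sets $\Omega_l$. If the integer $\delta$ satisfies*

$$
\delta\ge\max\{\psi(4\sqrt\kappa),\ \sqrt\kappa\log\nu\},
$$

*then the overlapping block Jacobi multisplitting $C_l=(A_{\Omega_l})^{-1}$ is convergent.*

(c) *If $w_r\le c_0r^\alpha$ for all $r\ge1$, then $\operatorname{rad}(A)\le C\kappa\log\kappa$, where $C$ depends only on $c_0$ and $\alpha$. Here $A$ need only be nonsingular.*

The proof uses two lemmas. The first is the main estimate.

**LEMMA 2.** *Let the real square matrix $A$ have graph $G$, and let $p$ be a real polynomial of degree at most $n$. Then*

$$
\bigl\|\,|p(A)|\,\bigr\|\le2\sqrt{n+1}\;w_n(G)\,\max_{U}\|p(A_U)\|. \tag{2.3}
$$

*If $A$ is symmetric, the last factor is at most the maximum of $|p|$ on any interval containing the spectrum of $A$.*

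*Proof.* Number the vertices in an order that attains $w_n(G)$, and put $V_m=\{m,\dots,N\}$. Let $P_m$ be $p(A_{V_m})$ bordered with zeros, let $P_{N+1}=0$, and put $\Delta_m=P_m-P_{m+1}$. Then $p(A)=\sum_m\Delta_m$.

The $(i,j)$ entry of $(A_{V_m})^k$ is the sum of the weights of the walks of length $k$ from $i$ to $j$ in $V_m$, where a walk may stay at a vertex. Subtracting the entry of $(A_{V_{m+1}})^k$ leaves exactly the walks that visit $m$. This has two consequences.

First, $\Delta_m$ vanishes outside $X_m^n\times X_m^n$.

Second, cut each such walk at its last visit to $m$. This expresses every column of $\Delta_m$ as a linear combination of the vectors $(A_{V_m})^se_m$, $0\le s\le n$. Hence $\Delta_m$ has rank at most $n+1$.

Let $\beta=\max_U\|p(A_U)\|$. Since $\|\Delta_m\|\le2\beta$, the Frobenius norm gives

$$
\bigl\|\,|\Delta_m|\,\bigr\|\le\|\Delta_m\|_F\le2\sqrt{n+1}\,\beta .
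$$

For $x,y\ge0$, let $x^{(m)},y^{(m)}$ be the restrictions to $X_m^n$. Each index lies in at most $w_n$ of these sets, so the Cauchy–Schwarz inequality yields

$$
y^T|p(A)|x\le2\sqrt{n+1}\,\beta\sum_m\|y^{(m)}\|\,\|x^{(m)}\|\le2\sqrt{n+1}\,\beta\,w_n\|y\|\,\|x\| .
$$

This proves (2.3). The last assertion follows from eigenvalue interlacing. ∎

The second lemma is the usual contraction argument, as in [3, 19], with the constants recorded. Given an admissible schedule, put $k_0=0$. Let $k_\mu'\ge k_\mu$ be the first step from which on only iterates of index at least $k_\mu$ are read. Let $k_{\mu+1}$ be the first index for which the sets $S_k$, $k_\mu'\le k<k_{\mu+1}$, contain every processor. Let $e_{\min}$ be the least positive entry of the matrices $E_l$.

**LEMMA 3.** *Suppose that $K\ge0$, $\|K\|\le\frac14$, and $I_l|I-C_{k,l}A|\le K$ for all $k,l$. Then the multisplitting is convergent, and*

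$$
\|x^k-x^*\|\le2\,(1-e_{\min}/2)^\mu\,\|x^0-x^*\|\qquad(k\ge k_\mu). \tag{2.4}
$$

*Proof.* Put $v=(I-2K)^{-1}|x^0-x^*|$. Then $v\ge|x^0-x^*|$, $Kv\le v/2$, and $\|v\|\le2\|x^0-x^*\|$.

Suppose that the errors of $x^k$ and of the vectors read at step $k$ are at most $\gamma v$ in absolute value. Let $t=\sum_{l\in S_k}(E_l)_{ii}$. If $t=0$, component $i$ does not change. Otherwise $e_{\min}\le t\le1$, and

$$
|x^{k+1}-x^*|_i\le(1-t)\gamma v_i+\tfrac12t\gamma v_i\le(1-e_{\min}/2)\gamma v_i .
$$

Induction on $k$ gives $|x^k-x^*|\le v$ for all $k$. Every component is updated at some step $k$ with $k_\mu'\le k<k_{\mu+1}$. Induction on $\mu$ therefore gives $|x^k-x^*|\le(1-e_{\min}/2)^\mu v$ for $k\ge k_\mu$. ∎

*Proof of Theorem 1.* Let $\tau_n$ be the Chebyshev polynomial of degree $n$. In (a) and (b), scale $A$ so that its spectrum lies in $[1,\kappa]$, and put

$$
\sigma=\sqrt\kappa,\qquad q=\frac{\sigma-1}{\sigma+1}\le e^{-2/\sigma},\qquad \xi(t)=\frac{\kappa+1-2t}{\kappa-1}.
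$$

*Part (a).* We may assume that $\psi(\sigma)$ is finite. Let $n=\lceil\psi(\sigma)\rceil$ and $p(t)=\tau_n(\xi(t))/\tau_n(\xi(0))$. Then $|p|\le2q^n$ on $[1,\kappa]$, and $p(t)=1-t\chi(t)$ with $\deg\chi=n-1$.

Take $C_l=\chi(A)$ for all $l$. The radius is at most $n-1\le\psi(\sigma)$, and $I-C_lA=p(A)$. By Lemma 2 and (2.2),

$$
\bigl\|\,|p(A)|\,\bigr\|\le4\sqrt{n+1}\,e^{g(n)-2n/\sigma}\le4\sqrt{n+1}\,e^{-g(n)}\le\frac{4\sqrt{n+1}}{(4n+2)^2}<\frac14 .
$$

Apply Lemma 3 with $K=|p(A)|$.

*Part (b).* On $[1,\kappa]$ we have the Chebyshev expansion

$$
\frac1t=\sum_{n\ge0}f_n(t),\qquad f_0=\frac1\sigma,\qquad f_n(t)=\frac{2q^n}{\sigma}\,\tau_n(\xi(t))\quad(n\ge1). \tag{2.5}
$$

Let $i\in J_l$. The $(i,j)$ entry of $I-C_lA$ is zero for $j\in\Omega_l$. For $j\notin\Omega_l$ it equals $-\sum_n(f_n(A_{\Omega_l})A)_{ij}$, and the terms with $n<\delta$ vanish because $\operatorname{dist}(i,j)>\delta$. Thus $I_l|I-C_lA|\le K$ for all $l$, where

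$$
K=\sum_{n\ge\delta}\ \sum_{l=1}^L|f_n(A_{\Omega_l})|\,|A| .
$$

If each $Z_l$ is supported on $\Omega_l\times\Omega_l$, then $\|\sum_lZ_l\|\le\nu\max_l\|Z_l\|$, by the argument that ends the proof of Lemma 2. That lemma also gives $\|\,|A|\,\|\le2\sqrt2\,w_1\kappa$. Hence

$$
\|K\|\le8\sqrt2\sum_{n\ge\delta}\sigma\sqrt{n+1}\;w_1w_n\,\nu q^n .
$$

For $n\ge\delta$ we have $\sigma\le n/4$ and $w_1w_n\le e^{2g(n)}$. By the choice of $\delta$ and (2.2), also $\nu q^n\le e^{-n/\sigma}\le e^{-4g(n)}$. Therefore

$$
\|K\|\le\sum_{n\ge1}\frac{4n^{3/2}}{(4n+2)^4}<\frac14 ,
$$

and Lemma 3 applies.

*Part (c).* Scale $A$ so that $\|A\|=1$, and put

$$
H=\begin{pmatrix}0&A\\A^T&0\end{pmatrix}.
$$

The eigenvalues of $H$ satisfy $1/\kappa\le|t|\le1$. The weak coloring numbers of its graph are at most $2w_r$, as one sees by placing the two copies of each vertex consecutively in the order. Principal submatrices of $H$ may have eigenvalues near zero, so we need a different polynomial.

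Let $m\ge\alpha+3$ be even. Let $\varphi$ be the $m$-fold convolution of the uniform probability density on $[-1/(m\kappa),1/(m\kappa)]$. It is continuous and vanishes for $|\theta|\ge1/\kappa$. On $[-\pi/2,\pi/2]$ its Fourier series is

$$
\pi\varphi(\theta)=1+2\sum_{k\ge1}c_k\cos2k\theta,\qquad 0\le c_k=\left(\frac{\sin(2k/(m\kappa))}{2k/(m\kappa)}\right)^m\le\left(\frac{m\kappa}{2k}\right)^m .
$$

Put $h_k=(-1)^k\tau_{2k}$, so that $\cos2k\theta=h_k(\sin\theta)$ and $h_k(0)=1$. Since $|\arcsin t|\ge|t|$, the function $\varphi(\arcsin t)$ vanishes on the spectrum of $H$. Thus $I+2\sum_kc_kh_k(H)=0$.

Let $n=\lceil m\kappa\rceil$, and define

$$
p=\frac1Z\Bigl(1+2\sum_{k\le n}c_kh_k\Bigr),\qquad Z=1+2\sum_{k\le n}c_k\ge1 .
$$

Then $p(H)=-(2/Z)\sum_{k>n}c_kh_k(H)$. Apply Lemma 2 to each $h_k$ on $[-1,1]$, and use $c_k\le2^{-m}(n/k)^{\alpha+3}$ for $k>n$. This gives

$$
\bigl\|\,|p(H)|\,\bigr\|\le8c_0\sum_{k>n}c_k\sqrt{2k+1}\,(2k)^\alpha\le C_1\,2^{-m}(m\kappa)^{\alpha+3},
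$$

with $C_1$ depending only on $c_0$ and $\alpha$. The right side is at most $\frac14$ for some $m=O(\log\kappa)$.

The polynomial $p$ is even and $p(0)=1$, so $p(t)=1-t^2\chi(t^2)$ with $\deg\chi\le n-1$. Take $C_l=\chi(A^TA)A^T$, which has radius at most $2n-1$. Then $I-C_lA$ is the lower right block of $p(H)$, and Lemma 3 finishes the proof. ∎

REMARK 1. The multisplittings in Theorem 1 all satisfy (2.4). Thus the transient growth of the Euclidean error is bounded independently of $N$. When the weights are $0$ or $1$, the error bound is halved from each $k_\mu$ to the next.

REMARK 2. Suitable subdomains for (b) exist whenever $\psi(4\sqrt\kappa)$ is finite. Let $\delta=\lceil\psi(4\sqrt\kappa)\rceil$, and use the neighborhood cover of Grohe, Kreutzer, and Siebertz [9], as follows. Take an order attaining $w_{2\delta}$. Assign the unknown $i$ to processor $m$ if $m$ is the least vertex within distance $\delta$ of $i$, and put $\Omega_m=X_m^{2\delta}$. This set contains the ball of radius $\delta$ about each unknown assigned to $m$. Moreover

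$$
\log\nu\le g(2\delta)\le2g(\delta)\le\delta/(2\sqrt\kappa).
$$

So block Jacobi iteration is convergent, with radius at most $3\delta$.

REMARK 3. Lemma 2 resembles Haagerup's inequality for free groups [10], but it needs no translation invariance. With (2.1) and (2.5) it gives

$$
\bigl\|\,|A^{-1}|\,\bigr\|\le C\operatorname{cond}(A)^{7/4}\,\|A^{-1}\|
$$

for every SPD matrix with a planar graph, where $C$ is absolute. Estimates of this kind are classical under polynomial volume growth [13]. For a failure of such inverse estimates in general, see [20].

## 3. LOWER BOUNDS FOR ALL MULTISPLITTINGS

**THEOREM 4.** *There are absolute constants $\kappa_0$ and $c>0$ such that the following hold for $\kappa\ge\kappa_0$.*

(a) *For every gauge $g$, the supremum of $\operatorname{rad}(A)$ over SPD matrices with graph in $\mathcal G_g$ and $\operatorname{cond}(A)\le\kappa$ is at least $\psi(\sqrt\kappa/400)$.*

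(b) *There are an SPD matrix $A$ and a nonsingular matrix $A'$, both with condition number at most $\kappa$ and with planar graphs of maximum degree at most $6$, such that*

$$
\operatorname{rad}(A)\ge c\sqrt\kappa\log\kappa,\qquad \operatorname{rad}(A')\ge c\,\kappa\log\kappa .
$$

**THEOREM 5.** *For every $\varepsilon>0$ there are $d$ and $\eta>0$, and SPD matrices $A$ of arbitrarily large order $N$, with the following properties. Each row of $A$ has $d+1$ nonzero entries, and $\operatorname{cond}(A)\le1+\varepsilon$. In every convergent multisplitting of $A$, some row $i\in J_l$ of some $C_{k,l}$ has more than $\eta N$ nonzero entries.*

We first adapt the divergence argument of [3] to overlapping weights and operators that vary with $k$.

**LEMMA 6.** *Let $v$ be a positive vector. A multisplitting is not convergent if*

$$
\bigl(|I-C_{k,l}A|\,v\bigr)_i\ge v_i\qquad\text{for all } k,\ l, \text{ and } i\in J_l. \tag{3.1}
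$$

*In particular, $\operatorname{rad}(A)>R$ if for every $i$ there is a vector $u$ with*

$$
|u|\le v,\qquad |u_i|=v_i,\qquad (Au)_j=0\ \text{ whenever }\operatorname{dist}(i,j)\le R. \tag{3.2}
$$

*Proof.* Take $b=0$, and suppose that the multisplitting is convergent. Say that a set of iterates has *spread* $\gamma$ if, for each $j$, two of them differ in component $j$ by at least $\gamma v_j$.

Start from $x^0=(1,\dots,1)^T$ and iterate synchronously. Since the iterates tend to zero, some initial segment has positive spread. This segment is the first stage. We continue the schedule in stages, each of which reads only iterates from the preceding stage.

Let the preceding stage have spread $\gamma$. Fix $l$ and $i\in J_l$. Let $z$ range over the vectors whose components are chosen independently from the iterates of that stage. By (3.1), at every step $k$ the largest and smallest values of $T_{k,l}(z)_i$ differ by at least $\gamma v_i$.

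Let processor $l$ work alone for $2m$ steps, and consider two plans. In the first it reads a maximizing $z$ for $m$ steps and then a minimizing $z$ for $m$ steps. In the second it does the reverse. Let $y_1,y_2$ be the values of component $i$ after $m$ and $2m$ steps under the first plan, and $y_1',y_2'$ those under the second. With $\zeta=(1-(E_l)_{ii})^m$,

$$
y_1-y_1'\ge(1-\zeta)\gamma v_i,\qquad y_2'-y_2\ge-\zeta(y_1-y_1')+(1-\zeta)\gamma v_i .
$$

It follows that

$$
(y_1-y_2)+(y_2'-y_1')\ge2(1-\zeta)^2\gamma v_i .
$$

So one of the plans produces two values of component $i$ that differ by at least $(1-\zeta)^2\gamma v_i$. Follow that plan, and do the same for all pairs $(l,i)$ with $i\in J_l$ in turn. This is the new stage.

By taking $m$ large, we can make the spread of the new stage as close to $\gamma$ as we wish. We can therefore keep the spreads of all stages above a positive constant. The resulting schedule is admissible and the iterates do not converge, a contradiction.

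Finally, suppose that (3.2) holds and the radius is at most $R$. For $i\in J_l$ we have $(C_{k,l}Au)_i=0$. Thus $v_i=|(I-C_{k,l}A)u|_i\le(|I-C_{k,l}A|v)_i$, which is (3.1). ∎

The examples for Theorem 4 carry out the stages of a fast Hadamard transform around a ring. Let $n\ge2$ and $s\ge1$ be integers, and let $W=2^n$. For $j\in\mathbb Z$, let $H_j$ be the Kronecker product of $n$ matrices of order two in which the factor at position $j \bmod n$ is

$$
\frac1{\sqrt2}\begin{pmatrix}1&-1\\1&1\end{pmatrix}
$$

and the others are identities. A product of $k\le n$ consecutive $H_j$ has entries of modulus at most $2^{-k/2}$.

Let $Q_t$ and $\Lambda_t$, $t\in\mathbb Z$, be sequences of $W\times W$ matrices with period $ns$ such that:

(i) each $Q_t$ is orthogonal, and $Q_{js}\cdots Q_{(j-1)s+1}=H_j$;

(ii) each partial product $Q_{js+r}\cdots Q_{js+1}$, $1\le r<s$, has at most four nonzero entries in each row;

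(iii) each $\Lambda_t$ is either $I$ or of the form $I\pm e_{a+1}e_a^T$.

A vector $u\in\mathbb R^{nsW}$ consists of *layers* $u_t\in\mathbb R^W$, with $t$ taken modulo $ns$. Define a matrix $D$ by

$$
(Du)_t=\Lambda_t(u_t-\theta Q_tu_{t-1}),\qquad \theta=2^{-1/(4s)}. \tag{3.3}
$$

**LEMMA 7.** *We have $\operatorname{cond}(D)\le40s$. Both $A=D$ and $A=D^TD$ satisfy $\operatorname{rad}(A)\ge(n/2-11)s$.*

*Proof.* Write $D=\Lambda(I-\theta U)$, where $U$ is orthogonal and $\Lambda$ is block diagonal with blocks $\Lambda_t$. Since $\operatorname{cond}(\Lambda)<3$,

$$
\operatorname{cond}(D)\le3\,\frac{1+\theta}{1-\theta}=3\coth\frac{\log2}{8s}\le3\Bigl(1+\frac{8s}{\log2}\Bigr)\le40s .
$$

For the second claim we may assume $n>22$. Define $Y_0=I$ and $Y_t=Q_tY_{t-1}$ for all $t\in\mathbb Z$, and put $h=\lfloor(ns-1)/2\rfloor$. For an index $i'=(t',a)$, define a vector $u^{i'}$ by

$$
u^{i'}_t=\theta^{t-t'}Y_tY_{t'}^Te_a\qquad(|t-t'|\le h),
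$$

with any remaining layer equal to zero. Its entry at $i'$ is $1$. It satisfies $u_t=\theta Q_tu_{t-1}$ for $-h<t-t'\le h$. Hence both $Du^{i'}$ and $D^TDu^{i'}$ vanish on the layers with $|t-t'|\le h-1$.

For $|t-t'|\le h$ we can write $Y_tY_{t'}^T=P\,\Pi\,P'^T$. Here $P$ and $P'$ are identities or partial products as in (ii), so their rows have $\ell^1$ norm at most $2$. The matrix $\Pi$, or its transpose, is a product of $k$ consecutive $H_j$, where $|t-t'|/s-1\le k\le n$. Therefore

$$
\|u^{i'}_t\|_\infty\le\theta^{-|t-t'|}\cdot4\cdot2^{-(|t-t'|/s-1)/2}=2^{5/2-|t-t'|/(4s)}. \tag{3.4}
$$

This is at most $1$ when $|t-t'|\ge10s$.

Put $v_i=\max_{i'}|(u^{i'})_i|$, so that $v_i\ge1$. By (3.4), the maximum is attained at some $i'$ whose layer is within $10s$ of the layer of $i$. Edges of the graph of $A$ join only equal or adjacent layers. Consequently $u=u^{i'}$ satisfies (3.2) with $R=h-1-10s$. Lemma 6 gives $\operatorname{rad}(A)\ge h-10s\ge(n/2-11)s$. ∎

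*Proof of Theorem 4. Part (a).* Let $s=\lfloor\sqrt\kappa/40\rfloor$, and let $n$ be an integer with $2\le n\le2\psi(s/4)/s$. Take $Q_{js}=H_j$, all other $Q_t=I$, and all $\Lambda_t=I$. Then

$$
A=D^TD=(1+\theta^2)I-\theta(U+U^T)
$$

is SPD, and $\operatorname{cond}(A)\le\kappa$.

Regard the position within a layer as a string of $n$ bits. An edge between layers $t-1$ and $t$ can change this string only if $s$ divides $t$, and then only in one prescribed bit. A ball of radius $r$ therefore meets at most $2r+1$ layers and $2^{\min(n,\,2r/s+1)}$ strings. Hence

$$
w_r\le(4r+2)\,2^{\min(n,\,2r/s)} .
$$

Since $ns/2\le\psi(s/4)$, (2.2) gives $g(ns/2)\ge2n$. Concavity and monotonicity then give $g(r)\ge2\min(n,2r/s)$. Also $4r+2\le e^{g(r)/2}$. Thus $w_r\le e^{g(r)}$, and the graph belongs to $\mathcal G_g$.

If $\psi(s/4)=\infty$, then $n$ is arbitrary, and Lemma 7 shows that the supremum is infinite. Otherwise take the largest allowed $n$. We have $\psi(s/4)\ge(s/4)g(s/4)\ge(s/2)\log s$. So, for $\kappa$ above an absolute constant,

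$$
\operatorname{rad}(A)\ge\psi(s/4)-12s\ge\tfrac12\psi(s/4)\ge\psi(s/8)\ge\psi(\sqrt\kappa/400).
$$

*Part (b).* Call a rotation through $\pm\pi/4$ in a coordinate plane $(a,a+1)$ *elementary*. Its square is a signed transposition.

The matrix $H_j$ is a product of $W/2$ rotations through $\pm\pi/4$ in disjoint coordinate planes. Carry out each of them in three steps: bring the two coordinates together by signed adjacent transpositions, apply an elementary rotation, and undo the transpositions. This writes $H_j$ as a product of at most $2W^2$ elementary rotations.

Every partial product has the form $P_1P_2P_3$. Here $P_1$ is an elementary rotation or $I$, $P_2$ is a signed permutation, and $P_3$ is a product of rotations in disjoint planes. It therefore has at most four nonzero entries in each row. If $s\ge2\cdot4^n$, we can pad with identities to obtain (i) and (ii).

When $Q_t=I$, take $\Lambda_t=I$. When $Q_t$ rotates the plane $(a,a+1)$, choose the sign in $\Lambda_t=I\pm e_{a+1}e_a^T$ so that $(\Lambda_tQ_t)_{a+1,a}=0$. Rows $(t,a)$ and $(t,a+1)$ of $D$ are then supported, respectively, in

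$$
\{(t,a),\,(t-1,a),\,(t-1,a+1)\}\quad\text{and}\quad\{(t,a+1),\,(t,a),\,(t-1,a+1)\}.
$$

Every other row $(t,a')$ is supported in $\{(t,a'),(t-1,a')\}$.

Consider the cylindrical grid $\mathbb Z_{ns}\times\{1,\dots,W\}$ with the diagonals joining $(t,a)$ to $(t-1,a+1)$. This is a planar graph of maximum degree $6$, and each of the supports above is a triangle or an edge of it. The graphs of $D$ and $D^TD$ are therefore subgraphs of it.

Take $n=\lfloor\log_4(s/2)\rfloor$. For large $s$, Lemma 7 bounds both radii below by a constant multiple of $s\log s$. Use $A=D^TD$ with $s=\lfloor\sqrt\kappa/40\rfloor$, and $A'=D$ with $s=\lfloor\kappa/40\rfloor$. ∎

*Proof of Theorem 5.* We use two published facts.

- For fixed $d\ge8$ there are $\eta>0$ and arbitrarily large $d$-regular bipartite graphs, with $N$ vertices, in which every set $X$ of at most $\eta N$ vertices has at least $(d-2)|X|$ neighbors. Random $d$-regular bipartite graphs have this property [12, Section 4.6].
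- The edges of every $d$-regular bipartite graph can be given signs so that the symmetric signed adjacency matrix $Z$ satisfies $\|Z\|\le2\sqrt{d-1}$ [15].

For such a graph and signing, put $A=(d/6)I+Z$. If $d$ is large, $A$ is SPD and $\operatorname{cond}(A)\le1+\varepsilon$.

Let the vector $c$ have at most $\eta N$ nonzero entries. We use the $\ell^1$ estimate for expanders from [1], whose proof allows signs. Write $\Gamma(X)$ for the set of neighbors of $X$. Then

$$
\begin{aligned}
\|Zc\|_1&\ge\sum_j\Bigl(2\max_{i\sim j}|c_i|-\sum_{i\sim j}|c_i|\Bigr)\\
&=2\int_0^\infty\bigl|\Gamma(\{i:|c_i|>t\})\bigr|\,dt-d\|c\|_1\ \ge\ \frac d2\|c\|_1 .
\end{aligned}
$$

Thus $y=Ac$ satisfies $\|y\|_1\ge(d/3)\|c\|_1$. No entry of $A$ exceeds $d/6$ in modulus, so $|y_i|\le(d/6)\|c\|_1$ for every $i$. Hence

$$
\|e_i-Ac\|_1\ge1+\|y\|_1-2|y_i|\ge1 .
$$

If all rows $i\in J_l$ of all $C_{k,l}$ have at most $\eta N$ nonzero entries, then (3.1) holds with $v=(1,\dots,1)^T$. By Lemma 6 the multisplitting is not convergent. ∎

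REMARK 4. When all weights are $0$ or $1$, we can take $m=1$ in the proof of Lemma 6. The divergent schedules then have bounded delays and bounded gaps between the updates of each processor.

REMARK 5. The lower bounds concern iterations of the form (1.1)–(1.2), which have no auxiliary unknowns. They restrict the reach of the local solves. They do not assert that very large subdomains with a thin overlap must fail.

## 4. APPLICATIONS TO LINEAR AND NONLINEAR SYSTEMS

### 4.1. Linear Cases

Theorems 1 and 4, with (2.1), give the following.

**THEOREM 8.** *For $\kappa\ge\kappa_0$, consider the supremum of $\operatorname{rad}(A)$ over matrices of all orders with $\operatorname{cond}(A)\le\kappa$.*

(a) *Over SPD matrices with a planar graph, it has order $\sqrt\kappa\log\kappa$.*

(b) *Over nonsingular matrices with a planar graph, it has order $\kappa\log\kappa$.*

(c) *Over SPD matrices with graph in $\mathcal G_g$, it lies between $\psi(\sqrt\kappa/400)$ and $\psi(\sqrt\kappa)$. In particular, it is finite for every $\kappa$ if and only if $g(r)=o(r)$.*

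For example, the gauge $g(r)=r^\alpha+2\log(4r+2)$, with $0<\alpha<1$, gives the order $\kappa^{1/(2-2\alpha)}$.

Part (c) describes the worst case over all of $\mathcal G_g$. We do not claim that subexponential weak coloring numbers are necessary for every individual class of graphs. There is, however, an exact criterion for classes closed under topological minors, that is, under taking subgraphs and suppressing vertices of degree two.

**THEOREM 9.** *Let the class $\mathcal G$ be closed under topological minors. Exactly one of the following holds.*

(a) *Some complete graph is not a minor of any member of $\mathcal G$. In this case, for $\kappa\ge2$, every matrix with graph in $\mathcal G$ and $\operatorname{cond}(A)\le\kappa$ satisfies $\operatorname{rad}(A)\le C\kappa\log\kappa$, and $\operatorname{rad}(A)\le C\sqrt\kappa\log\kappa$ if it is SPD. The constant $C$ depends only on $\mathcal G$.*

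(b) *The radius $\operatorname{rad}(A)$ is unbounded over SPD matrices with graph in $\mathcal G$ and $\operatorname{cond}(A)\le34$.*

*Proof.* The bounds in (a) follow from (2.1) and Theorem 1, and they exclude (b).

Suppose that every complete graph is a minor of a member of $\mathcal G$. A minor of maximum degree three is a topological minor [5, Section 1.7], so $\mathcal G$ contains all cubic graphs. Given $R$, choose a cubic bipartite graph of girth greater than $2R+3$. By [15] it has a signed adjacency matrix $Z$ with $\|Z\|\le2\sqrt2$. Then $A=3I-Z$ is SPD, and $\operatorname{cond}(A)\le(3+2\sqrt2)^2<34$.

For each $i$, the ball of radius $R+1$ about $i$ induces a tree. Choose $u_j=\pm1$ on this ball so that $Z_{jk}u_ju_k=1$ on its edges, and put $u=0$ elsewhere. Then (3.2) holds with $v=(1,\dots,1)^T$, so $\operatorname{rad}(A)>R$. ∎

The last step is related to the use of graph covers for message passing in [17].

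*Graded meshes.* Consider Lagrange elements of fixed degree on a conforming, shape-regular simplicial mesh in $\mathbb R^d$, with touching elements of comparable diameter. Join two nodes if they belong to a common element. We show that $w_r=O(r^{d+1})$, however strongly the mesh is graded. Ordering by size, as we do here, is used for intersection graphs in [6].

Let $h_i$ be the largest diameter of an element containing node $i$, and order the nodes by decreasing $h_i$. If $i\in X_m^r$, the Euclidean distance between the two nodes is at most $rh_m$. Also $h_i\le h_m\le c^rh_i$, where $c$ bounds the ratio of the diameters of touching elements. For fixed $i$, this leaves $O(r)$ dyadic ranges for $h_m$. In each range a volume count leaves $O(r^d)$ nodes $m$, which proves the claim. Theorem 1 therefore applies to every nonsingular matrix on such a mesh.

The radius is unchanged by nonsingular diagonal scalings of rows and columns, since these commute with the weights and delays in (1.1). So $\kappa$ may be taken after scaling. For example, the piecewise linear mass matrix has scaled condition number at most $d+2$ [21]. Its off-diagonal row sums are $d/2$ times its diagonal entries, so it is not an $H$-matrix for $d\ge2$. Nevertheless it has a convergent multisplitting whose radius depends only on $d$ and the shape constants. For triangulations of a plane domain the radius is bounded by an absolute constant, with no shape condition.

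In general the upper bounds are informative when $\sqrt\kappa\log\kappa$ is small compared with the diameter of the graph. This excludes, for instance, unpreconditioned second-order stiffness matrices on uniform meshes.

*Repeated local sweeps.* Su's scheme [19, (3.1)] lets each processor apply its operator $\mu_{k,l}\ge1$ times. Let that operator be $T(z)=Bz+b$, where $\|B\|\le q$ with $0<q<1$, and the graph of $B$ belongs to $\mathcal G_g$. Suppose that

$$
\mu_{k,l}\ge\mu_0:=\bigl\lceil\psi\bigl(4/\log(1/q)\bigr)\bigr\rceil\qquad\text{for all }k,l .
$$

By (2.2), $q^\mu\le e^{-4g(\mu)}$ for $\mu\ge\mu_0$. Lemma 2 then gives

$$
\Bigl\|\sum_{\mu\ge\mu_0}|B^\mu|\Bigr\|\le\sum_{\mu\ge1}\frac{2\sqrt{\mu+1}}{(4\mu+2)^6}<\frac14 ,
$$

and the iteration is convergent by Lemma 3. In particular, a linear Euclidean contraction with a planar graph converges asynchronously once the number of local sweeps exceeds a bound that depends only on $q$.

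### 4.2. Nonlinear Cases

Let $F:\mathbb R^N\to\mathbb R^N$ be continuously differentiable near a zero $x^*$. In the nonlinear overlapping block Jacobi method, a nonlinear multisplitting in the sense of Frommer [7], $T_l(z)$ is the solution $y$ near $x^*$ of

$$
F_i(y)=0\quad(i\in\Omega_l),\qquad y_j=z_j\quad(j\notin\Omega_l). \tag{4.1}
$$

**THEOREM 10.** *Suppose that $A=F'(x^*)$, the sets $\Omega_l$, and the weights $E_l$ satisfy the hypotheses of Theorem 1(b). Then there is a neighborhood of $x^*$ such that (1.1), with the operators (4.1), converges to $x^*$ for every $x^0$ in that neighborhood and every admissible schedule.*

*Proof.* By the implicit function theorem, $T_l$ is differentiable near $x^*$, with $T_l(x^*)=x^*$ and $T_l'(x^*)=I-C_lA$. Take $K$ from the proof of Theorem 1(b), and put $v=(I-2K)^{-1}(1,\dots,1)^T$. Then $v$ is positive and $Kv\le v/2$. For all sufficiently small $\gamma>0$ and all $l$,

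$$
|z-x^*|\le\gamma v\quad\Longrightarrow\quad I_l|T_l(z)-x^*|\le\tfrac34\gamma v .
$$

The induction in Lemma 3 now applies with $\frac34$ in place of $\frac12$. ∎

For these methods, overlap thus replaces the hypothesis $F'(x^*)^{-1}\ge0$ in [19, Theorem 6]. The conclusion is local, and the neighborhood may depend on $N$.
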